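# Borrowing Strength Without a Hierarchical Model: Gaussian Width and the Critical Size of the Auxiliary Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive likelihood weights borrow strength from auxiliary samples without modeling how the populations are related. We ask when they can match the Bayes estimate under the true, unknown, hierarchical model. The target sample has size $n$, and a growing number of auxiliary samples have size $\nu\le n$. The densities of the populations are drawn independently from an arbitrary law on a known compact class, bounded away from zero and infinity. Let $w_n$ be a truncated Gaussian width of that class. When $\nu\ge Cw_n$, we construct weights whose limiting regret for the target distribution function is at most $(C/n)\exp(-c\nu^2/n)$. Conversely, suppose that the class is convex, symmetric and approximable by sections of polynomial dimension, and that the loss is not degenerate on it. Then every method has a worst-case regret of order at least $1/n$ when $\nu\le cw_n/\log^5 n$. The critical size is of exact order $\sqrt n$ for classes of finite Gaussian width that contain a nondegenerate segment, and $n^{d/(2\beta+d)}$ for $\beta$-Hölder densities on $[0,1]^d$ with $\beta<d/2$. Auxiliary samples whose size is of order $\sqrt n$ must however be exponentially numerous.

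MSC: primary 62C12; 62G05, secondary 62C20; 52A23.

Keywords: Weighted Likelihood, Borrowing Strength, Empirical Bayes, Identifiability, Gaussian Width, Polynomial Approximation.

## 1 Introduction

The weighted likelihood of Hu & Zidek (2002) lets samples from neighboring populations contribute to the inference about a target population. Plante (2008) chooses its weights from the data with the minimum averaged mean squared error (MAMSE) criterion. Plante (2009) proves that the resulting estimates are consistent, even if the auxiliary samples remain small while the target sample grows. He presents the method as an alternative to hierarchical models, which can be misspecified.

Consistency does not tell us what is lost by doing without a hierarchical model. We measure this loss against an oracle who knows the true one. However many auxiliary samples of size $\nu$ are observed, they only reveal the joint law of $\nu$ observations from a random population, whereas the oracle's estimate depends on the joint law of $n+1$. We therefore ask how large $\nu$ must be.

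Robbins (1956) already met this obstacle with binomial counts, and Li & Yang (2026) study the regret that it causes there. In the nonparametric setting, Johns (1957) and Ignatiadis et al. (2021) regress one observation of each sample on the others. This matches the oracle when $\nu=n+1$, and a leave-one-out version of it when $\nu=n$. Vandermeulen & Scott (2019) show that samples of size $2k-1$ identify a hierarchical model with $k$ support points. Blanchard et al. (2024) study data-driven convex weights, but compare them with oracle weights rather than with the Bayes estimate.

More is known for binary data. Tian et al. (2017) recover the law of the success probabilities at resolution $1/\nu$. Bogdanov et al. (2019) prove that two exchangeable laws on long binary strings with the same marginals of order $\nu$ have marginals of order $n$ within $O(n^{3/2})\exp(-c\nu^2/n)$. The size $\sqrt n$ is thus critical for one binary variable.

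In this paper, we treat arbitrary compact classes of densities that are bounded away from zero and infinity, with no condition on the hierarchical model. A truncated Gaussian width of the class is a sufficient size, and likelihood weights attain the corresponding bound as the number of samples grows. In particular, the order $\sqrt n$ suffices for infinite-dimensional classes such as monotone densities. For symmetric convex classes approximable in polynomial dimension, and a nondegenerate loss, the same width is necessary up to logarithmic factors.

Section 2 introduces the model and the weights. Sufficient sizes are obtained in Section 3 and necessary sizes in Section 4. Section 5 gives examples, and the Appendix contains the proofs of the lemmas.

## 2 The Weighted Likelihood and the Hierarchical Oracle

Let $Q$ and $W$ be probability measures on $\mathbb R^d$. We write $\|\cdot\|$ for the norm of $L^2(Q)$ and $\|\cdot\|_W$ for that of $L^2(W)$. Fix $0<a<1$ and let $\mathcal D$ be the set of probability densities with respect to $Q$ such that $a\le f\le 1/a$. The following assumption is in force throughout.

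**Assumption 1.** The known class $\mathcal F\subset\mathcal D$ is nonempty and compact in $L^2(Q)$.

A hierarchical model is any probability measure $\Pi$ on $\mathcal F$. The densities of $m\ge2$ populations are drawn independently from $\Pi$, and their distribution functions are $F_1,\dots,F_m$. We observe a sample $X$ of size $n$ from Population 1 and a sample of size $\nu$ from each of the others, where $1\le\nu\le n$. Their empirical distribution functions (EDF) are $\hat F_1,\dots,\hat F_m$. The joint density of $k$ observations from one population is
$$\mu_k^\Pi=\int f^{\otimes k}\,\mathrm d\Pi(f).$$

The oracle uses $\tilde F_\Pi=\mathrm E_\Pi(F_1\mid X)$. The regret of an estimate $\hat G$ based on all the samples is
$$\mathrm{Reg}(\hat G,\Pi)=\mathrm E\|\hat G-F_1\|_W^2-\mathrm E\|\tilde F_\Pi-F_1\|_W^2=\mathrm E\|\hat G-\tilde F_\Pi\|_W^2 .$$
The best limiting regret is
$$R(n,\nu)=\inf_{(\hat G_m)}\ \sup_\Pi\ \limsup_{m\to\infty}\mathrm{Reg}(\hat G_m,\Pi).$$
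The choice $\hat F_1$ shows that $R(n,\nu)\le1/(4n)$. A regret of order $1/n$ is therefore what one gets by discarding the auxiliary samples.

Let $Z$ be the centered Gaussian process on $L^2(Q)$ with $\mathrm E\,Z(g)Z(h)=\int gh\,\mathrm dQ$. The Gaussian width of a finite set $\mathcal G$ is $w(\mathcal G)=\mathrm E\max_{g\in\mathcal G}Z(g)$. We define the truncated width
$$w_n=\inf_{\mathcal G\subset\mathcal F\text{ finite}}\Big\{\sqrt n\,w(\mathcal G)+n\sup_{f\in\mathcal F}\min_{g\in\mathcal G}\|f-g\|^2\Big\}.\tag{1}$$

The weights depend on a constant $T\ge1$ and are calculated in three steps.

1. From a fixed weakly dense sequence of hierarchical models, take the first $\hat\Pi$ that minimizes, within $1/m$, the Kolmogorov distance on $\mathbb R^{d\nu}$ between $\mu_\nu^{\hat\Pi}$ and the empirical law of the $m-1$ auxiliary samples.
2. With $[x]_T=\max\{-T,\min(x,T)\}$, form the pilot estimate $H_{\hat\Pi}$, where
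$$H_\Pi=\hat F_1+n^{-1/2}\big[\sqrt n(\tilde F_\Pi-\hat F_1)\big]_T .$$
3. Minimize $\|H_{\hat\Pi}-\sum_i\lambda_i\hat F_i\|_W$ under the constraints $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. Call the resulting mixture $\hat G_m$.

Step 1 is a minimum distance fit as in Deely & Kruse (1968), and Step 2 is the limited translation of Efron & Morris (1971). Step 3 follows the MAMSE criterion, but fits the pilot instead of $\hat F_1$ and has no variance penalty.

Projection on a convex set is nonexpansive, so $\|\hat G_m-\hat F_1\|_W\le T/\sqrt n$ for every dataset. For fixed $T$, the estimate thus remains root-$n$ consistent even if the populations are unrelated and lie outside $\mathcal F$.

## 3 Sufficient Sample Sizes

Unless stated otherwise, $C$ and $c$ in this section are positive constants that depend only on $a$. Their values may change between occurrences.

**Lemma 3.1.** *Suppose that $\nu\ge Cw_n$. For every measurable $\varphi:(\mathbb R^d)^{2n}\to[-1,1]$, there is a bounded $L^2(Q)$-continuous function $\Phi$ on $\mathcal D$ such that*
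$$\sup_{f\in\mathcal F}\Big|\Phi(f)-\int\varphi\,f^{\otimes2n}\,\mathrm dQ^{2n}\Big|\le Ce^{-c\nu^2/n}.$$
*On the histograms of any finite partition, $\Phi$ is a polynomial of degree at most $\nu$ in the cell probabilities. If there are $N$ cells of equal $Q$-measure, the absolute values of its coefficients sum to at most $C(8N^2\sqrt n)^\nu$.*

**Theorem 3.1.** *If $\nu\ge Cw_n$, then any two hierarchical models with $\mu_\nu^\Pi=\mu_\nu^{\Pi'}$ satisfy*
$$\|\mu_{2n}^\Pi-\mu_{2n}^{\Pi'}\|_1\le Ce^{-c\nu^2/n}.$$

*Proof of Theorem 3.1.* Take increasing finite partitions that generate the Borel sets, and let $f_k\in\mathcal D$ be the histogram of $f$ on the $k$th one. The mean of a monomial of degree at most $\nu$ in the cell probabilities is determined by $\mu_\nu$. Hence $\int\Phi(f_k)\,\mathrm d(\Pi-\Pi')=0$. Martingale convergence gives $f_k\to f$ in $L^2(Q)$, so $\int\Phi\,\mathrm d(\Pi-\Pi')=0$ by bounded convergence. Apply Lemma 3.1 and take the supremum over $\varphi$. □

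Theorem 3.1 does not involve the loss. For any prediction about the next $n$ observations with a loss in $[0,1]$, it bounds the excess risk under $\Pi$ of the Bayes rule for $\Pi'$. The next lemma gives the finer scale needed to estimate $F_1$.

**Lemma 3.2.** *For any $\Pi$ and $\Pi'$, we have $n\,\mathrm{Reg}(H_{\Pi'},\Pi)\le2T^{-2}+16T^2\|\mu_{2n}^\Pi-\mu_{2n}^{\Pi'}\|_1^{1/2}$.*

**Theorem 3.2.** *If $\nu\ge Cw_n$, then for every hierarchical model $\Pi$, the weighted EDF satisfies*
$$\limsup_{m\to\infty}\mathrm{Reg}(\hat G_m,\Pi)\le\frac1n\Big(\frac2{T^2}+CT^2e^{-c\nu^2/n}\Big).$$
*In particular, optimizing $T$ gives $R(n,\nu)\le(C/n)e^{-c\nu^2/n}$.*

*Proof of Theorem 3.2.* The hierarchical models form a weakly compact set, and $\Pi\mapsto\mu_k^\Pi$ is continuous into $L^1(Q^k)$. By the Glivenko-Cantelli theorem, almost surely, every accumulation point $\Pi'$ of $\hat\Pi$ has $\mu_\nu^{\Pi'}=\mu_\nu^\Pi$. Theorem 3.1 then yields
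$$\limsup_{m\to\infty}\|\mu_{2n}^{\hat\Pi}-\mu_{2n}^\Pi\|_1\le Ce^{-c\nu^2/n}\quad\text{almost surely.}$$
Since $\hat\Pi$ is independent of $(F_1,X)$, Lemma 3.2 and Fatou's lemma prove the bound for the pilot.

Let $\mathcal E_m$ be the convex hull of $\hat F_1,\dots,\hat F_m$ in $L^2(W)$. Projection is nonexpansive, so
$$\|\hat G_m-\tilde F_\Pi\|_W\le\|H_{\hat\Pi}-\tilde F_\Pi\|_W+\mathrm{dist}(\tilde F_\Pi,\mathcal E_m).$$
Let $\mathcal E$ be the closed convex hull of the support of the law of $\hat F_2$. It contains $F_2=\mathrm E(\hat F_2\mid F_2)$ almost surely. It therefore contains $F_1$, which has the same law, and its conditional mean $\tilde F_\Pi$. The sequence $\hat F_2,\hat F_3,\dots$ is almost surely dense in that support. Hence the last distance tends to zero almost surely, and it is bounded by 1. □

The bound carries over to the maximum weighted likelihood estimate. Let $d=1$ and consider an exponential family with sufficient statistic $S(x)=\int_{t<x}s(t)\,\mathrm dW(t)$, where $s\in L^2(W)$. The weighted likelihood equation estimates the mean parameter by $\int S\,\mathrm d\hat G_m$. This differs from the oracle's estimate $\int S\,\mathrm d\tilde F_\Pi$ by at most $\|s\|_W\|\hat G_m-\tilde F_\Pi\|_W$.

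For the pilot, we can also bound the number of samples required.

**Theorem 3.3.** *Let $Q$ be uniform on $[0,1]^d$ and let $\bar f$ be the histogram of $f$ on a grid of $N$ cubes. Suppose that $\|f-\bar f\|\le\gamma/\sqrt n$ on $\mathcal F$ and that $\nu\ge Cw_n$. Then, with constants depending on $a$ and $d$, for all $m$ and $\Pi$,*
$$n\,\mathrm{Reg}(H_{\hat\Pi},\Pi)\le\frac2{T^2}+CT^2\Big\{e^{-c\nu^2/n}+\gamma+\frac{(2^{d+4}N^2\sqrt n)^\nu}{\sqrt m}\Big\}^{1/2}.$$

*Proof of Theorem 3.3.* For $f,f'\in\mathcal D$,
$$\frac a8\|f-f'\|^2\le1-\int\sqrt{ff'}\,\mathrm dQ\le\frac1{8a}\|f-f'\|^2.\tag{2}$$
Hence $\|f^{\otimes2n}-\bar f^{\otimes2n}\|_1\le C\gamma$. The map $f\mapsto\bar f$ is an orthogonal projection and does not increase (1), so Lemma 3.1 applies to the class of histograms.

The mean of each monomial of $\Phi$ is the probability of a rectangle under $\mu_\nu$. Its values under $\hat\Pi$ and $\Pi$ differ by at most $2^{d\nu}$ times the Kolmogorov distance. That distance has expectation at most $C\sqrt{d\nu/m}$, because lower orthants have Vapnik-Chervonenkis dimension $d\nu$. Thus $\mathrm E\|\mu_{2n}^{\hat\Pi}-\mu_{2n}^\Pi\|_1$ is at most $C$ times the expression in braces. Lemma 3.2 and Jensen's inequality complete the proof. □

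## 4 Necessary Sample Sizes

### 4.1 Assumptions

**Assumption 2.** There are $f_0$ and $\psi$ with $\|\psi\|^2\le a$ such that $f_0+u\psi\in\mathcal F$ for $|u|\le2$. The function $\Psi(t)=\int_{x\le t}\psi\,\mathrm dQ$ satisfies $\tau=\|\Psi\|_W>0$.

**Assumption 3.** The set $\mathcal K=\mathcal F-f_0$ is convex and symmetric. There is a subspace $V$ of dimension $N\ge1$ such that every element of $\mathcal K$ is within $n^{-1/2}$ of $\mathcal K\cap V$.

Assumption 2 says that $\mathcal F$ contains a segment on which the loss is not degenerate. The condition on $\|\psi\|$ can be met by shortening that segment. Assumption 3 is only used in Theorem 4.1. In this section, constants depend only on $a$ and $\tau$, and we put $L=\log(e+nN)$.

### 4.2 Lemmas

The first lemma uses moment matching, in the tradition of Lepski et al. (1999). Each population carries a sign that $n$ observations reveal but $\nu$ observations do not. The oracle knows how this sign is related to a shift of size $n^{-1/2}$, and the auxiliary samples cannot teach that relation.

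**Lemma 4.1.** *Under Assumption 2, there is $\delta=\delta(\tau)\in(0,1)$ with the following property. Let $\mathcal C$ be a finite set of densities such that, for every $f\in\mathcal C$,*
$$f\pm\psi/\sqrt n\in\mathcal F\qquad\text{and}\qquad\sum_{f'\in\mathcal C\setminus\{f\}}\exp(-an\|f-f'\|^2/16)\le\delta.\tag{3}$$
*Let $P_+$ and $P_-$ be probability measures on disjoint subsets of $\mathcal C$ such that*
$$m\Big\|\int(f+\theta\psi/\sqrt n)^{\otimes\nu}\,\mathrm d(P_+-P_-)(f)\Big\|_1\le\frac18,\qquad\theta=\pm1.\tag{4}$$
*Then there are two hierarchical models $\Pi_\pm$, determined by $P_\pm$, for which every estimate satisfies*
$$\tfrac12\{\mathrm{Reg}(\hat G,\Pi_+)+\mathrm{Reg}(\hat G,\Pi_-)\}\ge\frac{\tau^2}{32n}.\tag{5}$$

If (5) holds for all $m$ with the same two models, then $R(n,\nu)\ge\tau^2/(32n)$.

Fix $\Lambda\ge1$ with $2^{1-a\Lambda/16}\le\delta$. Call a finite subset $\mathcal C$ of a Hilbert space a *$\nu$-code* if it lies in an affine subspace of some dimension $k$ with $|\mathcal C|>\binom{k+\nu}{\nu}$, and its squared pairwise distances are at least $\Lambda\log|\mathcal C|$.

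**Lemma 4.2.** *Under Assumption 2, suppose that $\sqrt n\,\mathcal C$ is a $\nu$-code and that $f\pm\psi/\sqrt n\in\mathcal F$ for all $f\in\mathcal C$. Then two hierarchical models satisfy (5) for all $m$.*

The next lemma is geometric. It shows that a symmetric convex body of large truncated width contains a code.

**Lemma 4.3.** *Let $K\subset\mathbb R^N$ be compact, convex and symmetric, with radius at most $\sqrt n/a$. If $K$ contains no $\nu$-code, then some finite $\mathcal G\subset K$ satisfies*
$$w(\mathcal G)+\sup_{x\in K}\min_{g\in\mathcal G}|x-g|^2\le C\nu L^5 .$$

### 4.3 Main Result

**Theorem 4.1.** *Under Assumptions 1 to 3, if $\nu\le cw_n/L^5$, then two hierarchical models satisfy (5) for all $m$. Consequently,*
$$R(n,\nu)\ge\frac{\tau^2}{32n}\quad\text{if }\nu\le\frac{cw_n}{L^5},\qquad\quad R(n,\nu)\le\frac Cn\,e^{-c\nu^2/n}\quad\text{if }\nu\ge Cw_n .$$

*Proof of Theorem 4.1.* Put $K=(\sqrt n/2)(\mathcal K\cap V)$. If $K$ contains no $\nu$-code, take $\mathcal G$ from Lemma 4.3 and let $r$ be its covering radius. Using $f_0+2\mathcal G/\sqrt n$ in (1) gives
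$$w_n\le2w(\mathcal G)+(2r+1)^2\le C\nu L^5,$$
which is impossible for small $c$. Hence $K$ contains a $\nu$-code $\mathcal C'$. The set $\mathcal C=f_0+\mathcal C'/\sqrt n$ lies in $f_0+\mathcal K/2$, and $\pm\psi/\sqrt n\in\mathcal K/2$. Lemma 4.2 therefore applies. The upper bound is Theorem 3.2. □

A segment alone forces the size $\sqrt n$, and also forces the samples to be numerous.

**Theorem 4.2.** *Under Assumptions 1 and 2, two hierarchical models that do not depend on $m$ satisfy (5) in each of these cases: (i) $\nu\le c\sqrt n$ and $m$ is arbitrary; (ii) $\nu\ge\sqrt n$ and $\log m\le cn/\nu$.*

*Proof of Theorem 4.2.* For $A\ge1$, let
$$M=\Big\lfloor\frac{n}{11A^2\max(\nu,\sqrt n)}\Big\rfloor,\qquad\mathcal C=\{f_0+jA\psi/\sqrt n:\ j=0,\dots,M\}.$$
Since $MA\le\sqrt n$ and $\|\psi\|\ge\tau$, Condition (3) holds for a large constant $A$. In both cases, $M\ge1$ if $c$ is small. Let $P_+$ and $P_-$ be proportional to $\binom Mj$ on the even and odd $j$ respectively. Their moments of order less than $M$ agree.

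With $f_\theta=f_0+\theta\psi/\sqrt n$, write $(f_\theta+u\psi)^{\otimes\nu}=f_\theta^{\otimes\nu}\sum_lu^le_l$, where $e_l$ is the $l$th elementary symmetric polynomial in the ratios $\psi(x_j)/f_\theta(x_j)$. Under $f_\theta^{\otimes\nu}$, these ratios are independent and centered, with variance at most 1. Thus $\mathrm Ee_l^2\le\binom\nu l\le(e\nu/l)^l$. As $|u|\le MA/\sqrt n$, the norm in (4) is at most
$$2\sum_{l=M}^\nu(e\nu MA^2/n)^{l/2}\le4\cdot2^{-M}.$$
For small $c$, the sum is empty in case (i), and $4m2^{-M}\le1/8$ in case (ii). Lemma 4.1 applies. □

## 5 Examples

In this section, $\mathcal F$ and $W$ are fixed and the constants may depend on them.

**Corollary 5.1.** *For every class satisfying Assumption 1, there are sizes $\nu_n=o(n)$ with $nR(n,\nu_n)\to0$. Moreover, $R(n,n)\le Ce^{-cn}$.*

*Proof of Corollary 5.1.* Using an $\epsilon$-net in (1) gives $\limsup w_n/n\le\epsilon^2$, so $w_n=o(n)$. For large $n$, apply Theorem 3.2 with $\nu=\lceil Cw_n+n^{2/3}\rceil$ and with $\nu=n$. □

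**Corollary 5.2.** *Suppose that Assumptions 1 and 2 hold and that $w(\mathcal G)$ is bounded over the finite subsets of $\mathcal F$. Then $R(n,\nu)\ge c/n$ for $\nu\le c\sqrt n$, and $R(n,\nu)\le(C/n)e^{-c\nu^2/n}$ for all $\nu\le n$.*

*Proof of Corollary 5.2.* Here $w_n\le C\sqrt n$. Use Theorems 3.2 and 4.2, together with $R\le1/(4n)$ when $\nu\le C\sqrt n$. □

Corollary 5.2 covers the densities in $\mathcal D$ on $[0,1]$ that are monotone, or whose total variation is at most a constant, since their entropy is $O(1/\epsilon)$. The width is also finite for balls of a reproducing kernel Hilbert space with a bounded continuous kernel. It is unchanged by taking convex hulls, so all the mixtures of a class of finite width are covered too.

**Corollary 5.3.** *Let $Q$ be uniform on $[0,1]^d$ and let $W$ charge every nonempty open subset of that cube. For $\beta,B>0$, let $\mathcal F=\{f\in\mathcal D:\|f-1\|_{C^\beta}\le B\}$. Put $\nu^*=\sqrt n$ if $\beta>d/2$ and $\nu^*=n^{d/(2\beta+d)}$ if $\beta<d/2$. Then $R(n,\nu)\ge c/n$ for $\nu\le c\nu^*$, and $R(n,\nu)\le(C/n)e^{-c\nu^2/n}$ for $C\nu^*\le\nu\le n$.*

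*Proof of Corollary 5.3.* Assumption 2 holds with $f_0=1$ and any small, smooth, nonzero $\psi$ of mean zero. The entropy of $\mathcal F$ at scale $u$ is at most $Cu^{-d/\beta}$ (van der Vaart & Wellner 1996, Theorem 2.7.1). For $\beta>d/2$, Dudley's entropy integral is finite and Corollary 5.2 applies.

For $\beta<d/2$, Dudley's bound for an $\epsilon$-net gives $w_n\le C(\sqrt n\,\epsilon^{1-d/(2\beta)}+n\epsilon^2)$. The choice $\epsilon=n^{-\beta/(2\beta+d)}$ yields $w_n\le C\nu^*$.

For the lower bound, divide the cube into $k$ congruent cubes. On each, add to $f_0$ a smooth bump of mean zero and height $\pm ck^{-\beta/d}$. The Varshamov-Gilbert lemma gives a set $\mathcal C$ of between $2^{k/8}$ and $2^k$ such densities with squared distances at least $ck^{-2\beta/d}$. Take $k$ of the order of a small multiple of $\nu^*$, so that the squared distances in $\sqrt n\,\mathcal C$ exceed $\Lambda k$. For $\nu\le ck$, we have $\binom{k+\nu}\nu\le\{e(1+k/\nu)\}^\nu<2^{k/8}$. Lemma 4.2 applies. □

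When $\beta=d/2$, the same arguments place the critical order between $\sqrt n$ and $\sqrt n\log n$. For all these Hölder classes, Theorem 3.3 applies with $\gamma=1/n$ and $N$ polynomial in $n$, and its last term is negligible once $\log m\ge C\nu\log n$. If $\beta>d/2$ and $\nu$ is a large multiple of $\sqrt n$, Theorem 4.2 shows that this requirement on $\log m$ is sharp up to the factor $\log n$.

## 6 Conclusion

Likelihood weights were proposed as a way to borrow strength without specifying a hierarchical model. For densities in a known compact class, bounded away from zero and infinity, suitable weights approach the performance of the true hierarchical model. They can do so with auxiliary samples that are a vanishing fraction of the size of the target sample, and the Gaussian width of the class gives a sufficient size. Under Assumptions 2 and 3, no method succeeds uniformly with samples that are smaller by more than a constant times $L^5$.

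These results concern the information in the data. The number of samples needed can be exponential, and we make no claim that Step 1 can be computed efficiently. The upper bounds are proved for the weights of Section 2, not for the MAMSE weights. We also do not know whether the factor $L^5$ can be reduced, or what replaces $w_n$ when the densities may vanish.

## A Proofs

We use the following facts, in which $\xi$ is a standard Gaussian vector in $\mathbb R^N$. For the first three, see Ledoux & Talagrand (1991, Chapter 3).

* **(G1) Sudakov-Fernique.** A map that does not increase distances does not increase the Gaussian width.
* **(G2) Concentration.** If $Y$ is an integrable supremum of countably many centered jointly Gaussian variables with variances at most $s^2$, then $P(Y>\mathrm EY+x)\le e^{-x^2/(2s^2)}$.
* **(G3) Sudakov.** If the points of $\mathcal G$ are at least $r$ apart, then $r\sqrt{\log|\mathcal G|}\le Cw(\mathcal G)$.
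* **(G4)** If a random vector $U$ takes at most $M$ values, then $\mathrm E\langle U,\xi\rangle\le C\{\mathrm E|U|^2\log(2M)\}^{1/2}$. This follows from the Cauchy-Schwarz inequality and the usual bound on a maximum of $M$ normal variables.
* **(G5) Pisier (1989, Chapter 2).** Let $\vartheta(\xi)$ take values in the unit ball of a normed space of dimension at most $N$, with norm $\|\cdot\|_*$. Then $\{\mathrm E\|\sum_i\xi_i\,\mathrm E(\xi_i\vartheta)\|_*^2\}^{1/2}\le C_1\log(e+N)$ for an absolute constant $C_1$.

***Proof of Lemma 3.1.*** We approximate the square root of the likelihood by a Hilbert-valued polynomial, then square it. This idea comes from the polynomial method of Beals et al. (2001) and the Fourier algorithm of Jordan (2005). The isometry in Step 1 is the classical correspondence between the Poisson and Gaussian spaces (Meyer 1993).

*Step 1: a Gaussian representation.* Let $P_0$ be the law of the Poisson process with intensity $Q$. Let $p_f$ be the density with respect to $P_0$ of the Poisson process with intensity $4nf\,\mathrm dQ$. The latter has at least $2n$ points with a probability $q\ge1-e^{-n/2}>1/3$ that does not depend on $f$. Let $\varphi^*$ be $1/q$ times the average of $\varphi$ over the ordered selections of $2n$ of the points, and zero if there are too few. Then $|\varphi^*|\le3$ and
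$$\int\varphi^*p_f\,\mathrm dP_0=\int\varphi\,f^{\otimes2n}\,\mathrm dQ^{2n}.$$

Put $\chi_f=\exp\{2\mathrm i\sqrt n\,Z(\sqrt f)\}$, and write $\|\cdot\|_2$ for the norm of complex $L^2$ on the probability space of $Z$. For $f,f'\in\mathcal D$,
$$\int\sqrt{p_fp_{f'}}\,\mathrm dP_0=\exp\big(-2n\|\sqrt f-\sqrt{f'}\|^2\big)=\mathrm E(\chi_f\bar\chi_{f'}).$$
Hence $\chi_f\mapsto\sqrt{p_f}$ extends to a linear isometry on the closed span of the $\chi_f$. Extending it by zero on the orthogonal complement gives a linear contraction $\mathsf U$ into $L^2(P_0)$.

*Step 2: a power series.* Let $h_f=af-1$, so that $|h_f|\le\kappa=1-a^2$. Let $\rho=1+a^2$, so that $\rho\kappa<1$. Note that
$$\|h_f^j-h_g^j\|\le j\kappa^{j-1}\|f-g\|.\tag{6}$$
Choose a finite $\mathcal G\subset\mathcal F$ with covering radius $r$ such that $\sqrt n\,w(\mathcal G)+nr^2\le c_0\nu$. The constant $c_0$ can be made as small as we wish by increasing $C$ in the hypothesis. Fix $g_0\in\mathcal G$. For $f\in\mathcal D$ and complex $|\zeta|\le\rho$, define
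$$Y_f(\zeta)=2\sqrt{n/a}\,\sum_{j\ge1}\binom{1/2}{j}\zeta^jZ(h_f^j-h_{g_0}^j).$$
By (6), the series converges absolutely almost surely. Since $\sqrt f=a^{-1/2}(1+h_f)^{1/2}$, we have $\chi_f=\chi_{g_0}e^{\mathrm iY_f(1)}$. Write
$$e^{\mathrm iY_f(\zeta)}=\sum_{j\ge0}A_{f,j}\,\zeta^j.$$
Each $A_{f,j}$ is a fixed linear combination of the products $\prod_lZ(h_f^{j_l}-h_{g_0}^{j_l})$ with $\sum_lj_l=j$. By (6) and Hölder's inequality, $f\mapsto A_{f,j}$ is bounded and continuous from $\mathcal D$ into $L^2$. On histograms, it is a polynomial of degree at most $j$ in the cell probabilities.

*Step 3: truncation.* Let
$$Y^*=2\sqrt{n/a}\,\sum_{j\ge1}\rho^j\max_{g\in\mathcal G}|Z(h_g^j-h_{g_0}^j)|.$$
By (6) and (G1), $\mathrm EY^*\le C\sqrt n\,w(\mathcal G)$. Moreover, $Y^*$ is a countable supremum of centered Gaussian variables with variances at most $Cn$. For small $c_0$, (G2) shows that the event $\Omega_0=\{Y^*\le(\nu/8)\log\rho\}$ satisfies $P(\Omega_0^C)\le e^{-c\nu^2/n}$. This event does not depend on $f$.

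Take $f\in\mathcal F$, $g\in\mathcal G$ with $\|f-g\|\le r$, and $|\zeta|=\rho$. We have $|Y_g(\zeta)|\le Y^*$. By (6), the imaginary part of $Y_f(\zeta)-Y_g(\zeta)$ is a centered normal variable with variance at most $Cnr^2$. Therefore, for small $c_0$,
$$\|\mathbb 1_{\Omega_0}e^{\mathrm iY_f(\zeta)}\|_2\le\rho^{\nu/8}e^{Cnr^2}\le\rho^{\nu/4}.$$
Cauchy's formula gives $\|\mathbb 1_{\Omega_0}A_{f,j}\|_2\le\rho^{\nu/4-j}$. For $f\in\mathcal D$, set
$$A_f=\chi_{g_0}\mathbb 1_{\Omega_0}\sum_{j\le\nu/2}A_{f,j},\qquad\Phi(f)=\int\varphi^*|\mathsf UA_f|^2\,\mathrm dP_0 .$$
Since $\nu\le n$, every $f\in\mathcal F$ satisfies
$$\epsilon_f:=\|\chi_f-A_f\|_2\le P(\Omega_0^C)^{1/2}+C\rho^{-\nu/4}\le Ce^{-c\nu^2/n}.$$
The Cauchy-Schwarz inequality gives $\int\big|p_f-|\mathsf UA_f|^2\big|\,\mathrm dP_0\le\epsilon_f(2+\epsilon_f)$, which proves the approximation. Boundedness, continuity and the degree of $\Phi$ follow from Step 2.

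*Step 4: the coefficients.* For $N$ cells of equal measure, let the cell probabilities range over the complex unit polydisc, and extend $Z$ by complex linearity. Then $|h_f|\le2N$. On $|\zeta|=1/(4N\sqrt n)$, the Gaussian variable $Y_f(\zeta)$ has second moment at most $C$. Cauchy's formula gives $\|A_{f,j}\|_2\le C(4N\sqrt n)^j$, so $\|A_f\|_2\le C(4N\sqrt n)^{\nu/2}$ on the polydisc. Each vector coefficient of the polynomial $A_f$ obeys the same bound, and there are at most $(2N)^{\nu/2}$ of them. Expanding $|\mathsf UA_f|^2$ gives the stated bound. □

***Proof of Lemma 3.2.*** Let $\eta=\|\mu_{2n}^\Pi-\mu_{2n}^{\Pi'}\|_1\le2$, $\mu=\mu_n^\Pi$ and $\mu'=\mu_n^{\Pi'}$. Fix $t$, put $\alpha=\sqrt n(\tilde F_\Pi-\hat F_1)(t)$, and define $\alpha'$ likewise from $\Pi'$.

Let $\hat F_1^*$ be the EDF of $n$ further observations from Population 1, and put $D=\sqrt n(\hat F_1^*-\hat F_1)(t)$. Then $\alpha$ and $\alpha'$ are the conditional means of $D$ given $X$ under the two models. Under both, $\mathrm ED^2\le1/2$. By the Cauchy-Schwarz inequality,
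$$\|\alpha\mu-\alpha'\mu'\|_1\le\int|D|\,|\mu_{2n}^\Pi-\mu_{2n}^{\Pi'}|\,\mathrm dQ^{2n}\le\sqrt\eta .$$
The number $[\alpha]_T\,\mu$ is the median of $-T\mu$, $\alpha\mu$ and $T\mu$. The median is 1-Lipschitz for the maximum norm, so
$$\big|[\alpha]_T-[\alpha']_T\big|\,\mu\le|\alpha\mu-\alpha'\mu'|+2T|\mu-\mu'|.$$
Jensen's inequality and the fourth moment of the binomial distribution give $\mathrm E_\Pi\alpha^4\le1$. Consequently,
$$\mathrm E_\Pi([\alpha']_T-\alpha)^2\le4T\,\mathrm E_\Pi\big|[\alpha]_T-[\alpha']_T\big|+\frac{2\mathrm E_\Pi\alpha^4}{T^2}\le4T\sqrt\eta+8T^2\eta+\frac2{T^2}.$$
The first two terms sum to at most $16T^2\sqrt\eta$. Integrate with respect to $W$. □

***Proof of Lemma 4.1.*** For $\sigma=\pm1$, define $\Pi_\sigma$ by drawing a uniform sign $\theta$, then $f$ from $P_{\sigma\theta}$, and returning the density $f+\theta\psi/\sqrt n$. Let $\sigma$ itself be a uniform sign.

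We first bound the average risk of $\hat G$ from below, allowing it to know the $f$ of Population 1. Given $f$, the product $\sigma\theta$ is known and $\theta$ is still uniform. The two candidates for $F_1$ are $2\tau/\sqrt n$ apart.

By (2), the two laws of $X$ have affinity at least $\{1-1/(2n)\}^n\ge1/2$, so their total variation distance is at most $7/8$. By (4), the two laws of the auxiliary data are within $1/16$ in total variation. The two joint densities $p_\pm$ thus satisfy $\int\min(p_+,p_-)\ge1/16$, and the average risk is at least
$$\frac14\cdot\frac{4\tau^2}n\int\min(p_+,p_-)\ge\frac{\tau^2}{16n}.$$

We next bound the risk of the oracle, who knows $\sigma$. Let $\hat f$ be the first component of a maximum likelihood estimate of $(f,\theta)\in\mathcal C\times\{\pm1\}$ based on $X$. We have
$$n\|f-f'+(\theta-\theta')\psi/\sqrt n\|^2\ge n\|f-f'\|^2/2-4a.$$
The probability that one likelihood reaches the true one is at most their affinity. By (2), (3) and a union bound, $P(\hat f\ne f)\le2e^{1/2}\delta\le4\delta$.

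Since $P_+$ and $P_-$ have disjoint supports, $\hat f$ and $\sigma$ determine a candidate that equals $F_1$ whenever $\hat f=f$. Use this candidate if it is within $T_0/\sqrt n$ of $\hat F_1$, and use $\hat F_1$ otherwise. The variable $D=\sqrt n\|\hat F_1-F_1\|_W$ has $\mathrm ED^4\le1$. Hence $n$ times the risk of this rule is at most
$$\mathrm E\{(T_0+D)^2\mathbb 1(\hat f\ne f)\}+\mathrm E\{D^2\mathbb 1(D>T_0)\}\le8T_0^2\delta+4\sqrt\delta+T_0^{-2}.$$
Take $T_0=8/\tau$, then $\delta$ so small that this is at most $\tau^2/32$. The Bayes risk is no larger, and (5) follows. □

***Proof of Lemma 4.2.*** The sum in (3) is at most $|\mathcal C|^{1-a\Lambda/16}\le\delta$. The polynomials of degree at most $\nu$ on a $k$-dimensional affine space have dimension $\binom{k+\nu}\nu<|\mathcal C|$. Some nonzero signed measure on $\mathcal C$ therefore annihilates them all. Its positive and negative parts have equal mass, and we normalize them to obtain $P_+$ and $P_-$. Since $(f+\theta\psi/\sqrt n)^{\otimes\nu}$ is a polynomial of degree at most $\nu$ in the coordinates of $f$, the left side of (4) is zero. □

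***Proof of Lemma 4.3.*** The proof combines (G5), which Milman & Pisier (1987) used to relate widths to volumes, with Maurey's empirical method (Pisier 1981). A set is called $r$-separated if its pairwise distances are at least $r$.

*Step 1: a small net.* Let $r_0^2=2\Lambda\nu L$. Since $\binom{N+\nu}\nu\le e^{\nu L}$, any $\lfloor e^{\nu L}\rfloor+1$ points of $K$ that are $r_0$-separated would form a $\nu$-code. A maximal $r_0$-separated set $\mathcal G\subset K$ thus has at most $e^{\nu L}$ points, and its covering radius is at most $r_0$. It remains to prove that $\omega=w(\mathcal G)\le C\nu L^5$.

Put $r_j=2^jr_0$ and $\mathcal G_0=\mathcal G$. Let $\mathcal G_{j+1}$ be a maximal $r_{j+1}$-separated subset of $\mathcal G_j$, and stop at the first singleton $\mathcal G_J$. Then $J\le CL$. Let $\pi_j$ map a point to a nearest element of $\mathcal G_j$, and define
$$S_j=\{\pm(x-\pi_{j+1}x)/2:\ x\in\mathcal G_j\}\subset K,\qquad j<J.$$
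Since $w(\mathcal G_j)\le w(\mathcal G_{j+1})+2w(S_j)$,
$$\omega\le2\sum_{j<J}w(S_j).\tag{7}$$
Fix $j$ and write $S=S_j$, $r=r_j$ and $\ell=\log(2|\mathcal G_j|)$. The set $S$ has radius at most $r$ and at most $e^\ell$ points. By (G3) and (G4),
$$1\le\ell\le2\nu L,\qquad w(S)\le Cr\sqrt\ell\le C\omega.\tag{8}$$

*Step 2: linearization.* Let $\vartheta(\xi)$ be the almost surely unique maximizer of $\langle x,\xi\rangle$ over $x\in S$, and put $\mathsf B=\mathrm E\{\vartheta(\xi)\xi^{\mathsf T}\}$. Then $\operatorname{tr}\mathsf B=w(S)$. The matrix $\mathsf B$ is the Hessian at zero of the smooth convex function $u\mapsto\mathrm E\max_{x\in S}\langle x,\xi+u\rangle$. It is therefore symmetric, with eigenvalues $b_1\ge b_2\ge\dots\ge0$. Let $\|\cdot\|_S$ be the norm on the span of $S$ whose unit ball is $\operatorname{conv}S\subset K$. By (G5),
$$(\mathrm E\|\mathsf B\xi\|_S^2)^{1/2}\le C_1L.\tag{9}$$
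For fixed eigenvectors, the left side is convex and even in each eigenvalue. Inequality (9) thus remains true when the eigenvalues are moved toward zero.

*Step 3: the large eigenvalues.* Suppose $b_k>0$. Let $E$ be the span of the first $k$ eigenvectors, $\xi_E$ the projection of $\xi$ on $E$, and $s=b_k/(2C_1L)$. By Step 2 and Markov's inequality, $P(s\xi_E\in K)\ge1/2$.

Let $\varrho^2=2\Lambda kL$, and let $M$ be the size of a maximal $\varrho$-separated subset of $K\cap E$. The unit ball of $E$ has volume at most $(2\pi e/k)^{k/2}$. A ball of radius $\varrho$ thus contains $s\xi_E$ with probability at most $(\sqrt{2e\Lambda L}/s)^k$. It follows that
$$M\big(\sqrt{2e\Lambda L}/s\big)^k\ge1/2.$$
On the other hand, $\log\{\binom{k+\nu}k+1\}\le2kL$. Since $K$ contains no $\nu$-code, we must have $M\le\binom{k+\nu}k\le\{e(1+\nu/k)\}^k$. Combining the two bounds yields
$$b_k\le CL^{3/2}(1+\nu/k).$$
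Write $\mathsf B=\mathsf B_1+\mathsf B_2$, where $\mathsf B_1$ retains the $\min(\nu,N)$ largest eigenvalues. Then, using (8),
$$\operatorname{tr}\mathsf B_1\le C\nu L^{5/2},\qquad\operatorname{tr}(\mathsf B_2^2)\le CL^{3/2}\operatorname{tr}\mathsf B_2\le CL^{3/2}\omega.\tag{10}$$

*Step 4: the small eigenvalues.* Define
$$y=\frac{\mathsf B_2\xi}{4C_1L}\,\mathbb 1(\|\mathsf B_2\xi\|_S\le4C_1L)\in\operatorname{conv}S.$$
By Step 2, the indicator vanishes with probability at most $1/16$. We also have $\mathrm E\langle\mathsf B_2\xi,\xi\rangle^2\le3(\operatorname{tr}\mathsf B_2)^2$. The Cauchy-Schwarz inequality and (10) give
$$\mathrm E\langle y,\xi\rangle\ge\frac{\operatorname{tr}\mathsf B_2}{8C_1L},\qquad\mathrm E|y|^2\le C\omega.$$

Let $t=\lceil r/\sqrt\ell\,\rceil$. Given $\xi$, draw $t$ independent points of $S$ with mean $y$, and call their average $U$. Then $U\in K$ and $\mathrm E\langle U,\xi\rangle=\mathrm E\langle y,\xi\rangle$. The vector $U$ takes at most $e^{t\ell}$ values, and by (8),
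$$\mathrm E|U|^2\le\mathrm E|y|^2+r^2/t\le C\omega,\qquad t\ell\le r\sqrt\ell+\ell\le C(\omega+\nu L).$$

Now split $U=\pi_0U+(U-\pi_0U)$. The first term takes at most $e^{\nu L}$ values and has second moment at most $C(\omega+\nu L)$. The second takes at most $e^{t\ell}$ values and has squared norm at most $r_0^2=2\Lambda\nu L$. Applying (G4) to each gives $\mathrm E\langle U,\xi\rangle\le C\{\nu L(\omega+\nu L)\}^{1/2}$. Hence
$$\operatorname{tr}\mathsf B_2\le CL^{3/2}\sqrt{\nu\omega}+C\nu L^2.$$

*Step 5: conclusion.* Together with (10), this shows that $w(S_j)\le C\nu L^{5/2}+CL^{3/2}\sqrt{\nu\omega}$ for every $j<J$. By (7),
$$\omega\le C\nu L^{7/2}+CL^{5/2}\sqrt{\nu\omega},$$
and therefore $\omega\le C\nu L^5$. □
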